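# Index reduction by state feedback and a projection-free Riccati equation for partial differential-algebraic equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear partial differential-algebraic equations (PDAEs) $\frac{d}{dt}Ex=Ax+Bu$ on Hilbert spaces. We assume that $E$ has closed range and that the pencil has resolvent points of arbitrarily large real part; neither a finite index nor a Weierstraß form is assumed. We prove that every initial condition has finite cost on a finite horizon if and only if an $A$-bounded state feedback makes the closed loop regular and of index at most one in an $L^2$ sense. On the infinite horizon, with a coercive control weight, finite cost and Popov's frequency condition together are equivalent to the existence of a stabilizing solution of
$$A^*\Pi+\Pi^*A-\Pi^*BR^{-1}B^*\Pi+Q=0 .$$
This equation contains no projections, and $u=-R^{-1}B^*\Pi x$ is optimal. For PDAEs with finite cost and a Weierstraß splitting, the index-reducing feedback can be taken bounded if the degree of nilpotency is at most 2 or there are finitely many inputs. An example shows that this fails for degree 3.

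**Key words.** Partial differential-algebraic equations, linear-quadratic optimal control, algebraic Riccati equation, index reduction, impulse controllability.

## 1. Introduction

A partial differential-algebraic equation (PDAE) couples evolution equations with constraints. Parabolic-elliptic systems, flows with a divergence constraint and boundary control systems can all be written as $\frac{d}{dt}Ex=Ax+Bu$ with a non-invertible operator $E$. Solvability is studied in [7, 14], and the various notions of index are compared in [5]. A PDAE need not have a Weierstraß form or a finite resolvent index.

For matrices, linear-quadratic (LQ) control rests on two facts. First, for a regular pencil, every initial condition has finite cost on a bounded interval exactly when some state feedback makes the closed loop regular with index at most one [3, 4]. Second, under standard hypotheses, the regulator is obtained from the generalized Riccati equation
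$$A^*\Pi+\Pi^*A-\Pi^*BR^{-1}B^*\Pi+Q=0,\qquad E^*\Pi=\Pi^*E, \tag{1.1}$$
which involves only the given matrices [8]. See [9] for the time-varying case and [13] for an approach through Lur'e equations.

To our knowledge, neither fact has been established for general PDAEs. Alalabi and Morris [1] consider the finite-horizon problem for radiality index 0. They obtain Riccati-like equations in which only the state weight has to be projected, and they name higher index, the infinite horizon and singular control weights as open directions. Gernandt and Reis [6] treat index one in the pseudo-resolvent sense. In [6, Section 6] they ask when a bounded feedback produces such a system, and they expect the answer to be a finite cost condition, as it is for matrices.

The closest work is that of Opmeer and Staffans [10, 11], who solve the infinite-horizon problem for a very general class of systems by the Cayley transform. In [11] the cost may be singular, the Riccati equation is in Lur'e form, and the optimal control is a proportional–derivative feedback. The Lur'e form is also the usual substitute for the Riccati equation in boundary control [12], where the classical equation can fail [15, 16] unless the gain is suitably extended [2].

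This paper establishes both facts for PDAEs in which $E$ has closed range and the pencil has resolvent points of arbitrarily large real part.

- Finite cost for all initial conditions on a finite horizon is equivalent to the existence of an $A$-bounded proportional feedback that gives index at most one in an $L^2$ sense (Theorem 5.2).
- For coercive $R$, equation (1.1) has a stabilizing solution if and only if the infinite-horizon cost is finite for all initial conditions and Popov's condition holds (Theorem 4.2). The weight $Q$ may be indefinite, so this extends Yakubovich's frequency theorem [17]. Under the same two conditions the optimal control is a proportional feedback even if $R$ is singular (Theorem 3.4).
- For PDAEs with a Weierstraß splitting, finite cost yields a bounded index-reducing feedback when the degree of nilpotency is at most 2. With finitely many inputs and any degree, it yields a bounded feedback whose closed loop lies in the class of [1] (Theorem 5.3).

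Examples show that a bounded feedback need not exist for degree 3, and that index one in the sense of [6] can be unattainable already for degree 2. Thus the equivalence expected in [6] is false as stated, and Theorem 5.2 gives a form in which it is true.

Our starting point, Lemma 3.2, is a version of the Lur'e identity of Opmeer and Staffans, and its proof uses their Cayley transform method. That identity involves an auxiliary factor and holds only for state–input pairs that satisfy the constraints. The main new step converts it into (1.1) on all of $D(A)$, with no assumption on how the input enters the constraints.

Section 2 states the problem. Section 3 constructs the optimal feedback, and Section 4 derives the Riccati equation. Section 5 treats index reduction, and Section 6 contains the examples.

## 2. Problem statement

Let $\mathcal X,\mathcal Z,\mathcal U$ be complex Hilbert spaces, with inner products linear in the second argument. Consider
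$$\frac{d}{dt}Ex(t)=Ax(t)+Bu(t),\qquad Ex(0)=Ex_i, \tag{2.1}$$
where $E\in\mathcal L(\mathcal X,\mathcal Z)$, $B\in\mathcal L(\mathcal U,\mathcal Z)$, and $A:D(A)\subset\mathcal X\to\mathcal Z$ is closed. Density of $D(A)$ is not used. Let $\mathcal D$ denote $D(A)$ with the graph norm. Let $\rho(E,A)$ be the set of $s\in\mathbb C$ for which $sE-A:\mathcal D\to\mathcal Z$ is bijective.

**Assumption 1.** The subspace $\mathcal Z_E=\operatorname{ran}E$ is closed.

**Assumption 2.** The set $\rho(E,A)$ contains points of arbitrarily large real part.

Both assumptions hold in the setting of [1]. No bound on the resolvent is required.

*Remark.* If $\dim\mathcal U<\infty$, Assumption 1 can always be arranged. Replace $\mathcal Z$ by $\operatorname{ran}[E\ \ B]$ with the quotient norm, and restrict $A$ to those $x$ for which $Ax$ lies in this space. Solutions are unchanged, $A$ remains closed, and no resolvent point is lost. The range of the bounded operator $E$ now has finite codimension, so it is closed.

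Write $w=(x,u)$. A locally square integrable $w$ is a *solution* with initial value $z=Ex_i$ if, for almost every $t$,
$$\int_0^t x(r)\,dr\in D(A),\qquad Ex(t)=z+A\int_0^t x(r)\,dr+B\int_0^t u(r)\,dr. \tag{2.2}$$
These are the mild solutions of [6], except that $Ex$ is not required to be continuous. In contrast to [1], the control need not be continuous and $u(0)$ is not prescribed.

For $0<t_f\le\infty$, the *finite cost condition on $(0,t_f)$* holds if every $x_i\in\mathcal X$ has a solution in $L^2(0,t_f;\mathcal X\times\mathcal U)$.

For $\omega\ge0$ let $\mathbb C_\omega=\{\operatorname{Re}s>\omega\}$, and let $H^2_\omega$ be the vector-valued Hardy space on $\mathbb C_\omega$. It is normed so that the Laplace transform is unitary from $e^{\omega t}L^2(0,\infty)$ onto $H^2_\omega$. Then
$$\|f(s)\|\le\big(2(\operatorname{Re}s-\omega)\big)^{-1/2}\|f\|_{H^2_\omega}. \tag{2.3}$$
For $w\in\mathcal D\times\mathcal U$ put $L(s)w=sEx-Ax-Bu$, and define
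$$\mathcal S_\omega(z)=\{f\in H^2_\omega:\ f(s)\in\mathcal D\times\mathcal U\text{ and }L(s)f(s)=z\text{ for all }s\in\mathbb C_\omega\}.$$

**Lemma 2.1.** *A function $w\in e^{\omega t}L^2(0,\infty;\mathcal X\times\mathcal U)$ is a solution with initial value $z$ if and only if $\hat w\in\mathcal S_\omega(z)$.*

*Proof.* Equation (2.2) says that $\big(\int_0^tx,\ Ex(t)-z-B\int_0^tu\big)$ lies in the graph of $A$ for almost every $t$. The graph is a closed subspace. By uniqueness of Laplace transforms, this is equivalent to $s^{-1}\big(\hat x(s),\ sE\hat x(s)-z-B\hat u(s)\big)$ lying in the graph for all $s\in\mathbb C_\omega$. ∎

We identify solutions with their transforms. If $f\in\mathcal S_0(z)$, the boundary value $f(i\tau)$ exists for almost every $\tau$. Since $A$ is closed, it is attained in the norm of $\mathcal D\times\mathcal U$, and $L(i\tau)f(i\tau)=z$.

Let $Q\in\mathcal L(\mathcal X)$ and $R\in\mathcal L(\mathcal U)$ be self-adjoint. The optimal control problem is to minimize
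$$J(w)=\int_0^\infty q(w(t))\,dt,\qquad q(w)=\langle x,Qx\rangle+\langle u,Ru\rangle, \tag{2.4}$$
over all solutions in $L^2(0,\infty;\mathcal X\times\mathcal U)$ with a given initial value. *Popov's condition* is that, for some $\delta>0$,
$$q(w)\ge\delta\|w\|^2\quad\text{whenever }\tau\in\mathbb R\text{ and }L(i\tau)w=0. \tag{2.5}$$
It holds automatically when $Q$ and $R$ are coercive.

An *$A$-bounded feedback* is an operator $F\in\mathcal L(\mathcal D,\mathcal U)$. Put $A_F=A+BF$, with domain $\mathcal D$. Since $L(s)w=(sE-A_F)x-B(u-Fx)$, the operator $sE-A_F$ is bijective exactly when the equations
$$L(s)w=f,\qquad u-Fx=v \tag{2.6}$$
are uniquely solvable for all $(f,v)\in\mathcal Z\times\mathcal U$. In that case
$$w=\Phi_F(s)(f+Bv)+(0,v),\qquad \Phi_F(s)=\begin{bmatrix}I\\F\end{bmatrix}(sE-A_F)^{-1}\in\mathcal L(\mathcal Z,\mathcal X\times\mathcal U). \tag{2.7}$$

**Definition 2.2.** The feedback $F$ is *regularizing* if, for some $\omega\ge0$, the operator $sE-A_F$ is bijective for all $s\in\mathbb C_\omega$ and

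- **(R1)** $\Phi_F(\cdot)Ex_i\in H^2_\omega$ for every $x_i\in\mathcal X$;
- **(R2)** $\Phi_F(\cdot)B$ is bounded on $\mathbb C_\omega$.

It is *stabilizing* if this holds with $\omega=0$.

For a regularizing $F$, every $x_i\in\mathcal X$ and $v\in e^{\omega t}L^2$ determine exactly one solution in $e^{\omega t}L^2$ with $u=Fx+v$. When $F$ is unbounded, this equality is understood after integration in time, as in (2.2). The closed graph theorem and (2.3) give
$$\|\Phi_F(s)E\|\le c\,(\operatorname{Re}s-\omega)^{-1/2}. \tag{2.8}$$
If $Ex_1=0$ and $A_Fx_1=Ex_2$, then $x_1=-(sE-A_F)^{-1}Ex_2\to0$ as $s\to+\infty$. So the closed loop has chain index at most one in the sense of [5]. For matrices, $F$ is regularizing exactly when $(E,A_F)$ is regular with index at most one.

## 3. Existence of the optimal control and of an optimal feedback

Throughout this section we suppose that Assumptions 1 and 2, the finite cost condition on $(0,\infty)$, and (2.5) hold. The weight $R$ may be singular.

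**Proposition 3.1.** *For each $z\in\mathcal Z_E$, the cost $J$ has a unique minimizer $\Psi z$ in $\mathcal S_0(z)$, and $\Psi\in\mathcal L(\mathcal Z_E,H^2_0)$. Hence $J(\Psi z)=\langle z,Pz\rangle$ for a self-adjoint $P\in\mathcal L(\mathcal Z)$ that vanishes on $\mathcal Z_E^\perp$.*

*Proof.* The pairs $(z,f)$ with $f\in\mathcal S_0(z)$ form a closed subspace of $\mathcal Z_E\times H_0^2$. Its projection to $\mathcal Z_E$ is onto, so there is a bounded linear $\Psi_0$ with $\Psi_0z\in\mathcal S_0(z)$. Plancherel's theorem and (2.5) give
$$J(h)\ge\delta\|h\|^2,\qquad h\in\mathcal S_0(0). \tag{3.1}$$
Therefore $h\mapsto J(\Psi_0z+h)$ has a unique minimizer on the Hilbert space $\mathcal S_0(0)$. This minimizer depends linearly and boundedly on $z$. ∎

Write $\Psi(s)z=(\Psi z)(s)$, and define
$$\mathcal V=\{w\in\mathcal D\times\mathcal U:\ Ax+Bu\in\mathcal Z_E\},\qquad \ell(w)=q(w)+2\operatorname{Re}\langle PEx,Ax+Bu\rangle .$$
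For every $s\in\mathbb C_0$, both $\operatorname{ran}\Psi(s)$ and $\ker L(s)$ lie in $\mathcal V$. Moreover, $L(s)\mathcal V\subset\mathcal Z_E$, and
$$w-\Psi(s)L(s)w\in\ker L(s),\qquad w\in\mathcal V. \tag{3.2}$$

**Lemma 3.2.** *The form $\ell$ is nonnegative on $\mathcal V$. For every $\nu\in\mathbb C_0$,*

1. *$\{w\in\mathcal V:\ell(w)=0\}=\operatorname{ran}\Psi(\nu)$;*
2. *$\ell(w)\ge\delta\|w\|^2$ for all $w\in\ker L(\nu)$.*

*Proof.* Fix $w\in\mathcal V$. Put $\sigma=\operatorname{Re}\nu$, $z=L(\nu)w$ and $z'=2\sigma Ex-z$, so that $z,z'\in\mathcal Z_E$. The functions $f\in H_0^2$ with $f(\nu)=w$ are exactly
$$f(s)=\frac{2\sigma}{s+\bar\nu}\,w-\frac{s-\nu}{s+\bar\nu}\,g(s),\qquad g\in H^2_0 .$$
The two terms are orthogonal, and they remain so when a constant operator is applied to either one. Hence $J(f)=2\sigma q(w)+J(g)$.

From $L(s)w=z+(s-\nu)Ex$ we obtain $2\sigma L(s)w=(s+\bar\nu)z+(s-\nu)z'$. For $s\ne\nu$, therefore, $f(s)\in\mathcal D\times\mathcal U$ exactly when $g(s)\in\mathcal D\times\mathcal U$, and then
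$$L(s)f(s)=z+\frac{s-\nu}{s+\bar\nu}\big(z'-L(s)g(s)\big).$$
Using closedness of $A$ at $s=\nu$, we conclude that $f\in\mathcal S_0(z)$ if and only if $g\in\mathcal S_0(z')$.

Expanding $z'$ gives
$$\langle z',Pz'\rangle-\langle z,Pz\rangle=4\sigma\operatorname{Re}\langle PEx,Ax+Bu\rangle .$$
Consequently
$$\min\{J(f):f\in\mathcal S_0(z),\ f(\nu)=w\}=2\sigma q(w)+\langle z',Pz'\rangle=\langle z,Pz\rangle+2\sigma\ell(w).$$
The left side is at least $\langle z,Pz\rangle$. By uniqueness of the minimizer, equality holds exactly when $w=\Psi(\nu)z$. This proves nonnegativity and part 1. If $z=0$, the left side is at least $2\sigma\delta\|w\|^2$ by (3.1) and (2.3), which proves part 2. ∎

The next lemma identifies optimal feedbacks from their action on $\mathcal V$.

**Lemma 3.3.** *Let $F\in\mathcal L(\mathcal D,\mathcal U)$. Suppose that $w\mapsto u-Fx$ maps $\mathcal V$ onto $\mathcal U$, and that for some invertible $\Sigma\in\mathcal L(\mathcal U)$,*
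$$\ell(w)=\|\Sigma(u-Fx)\|^2,\qquad w\in\mathcal V. \tag{3.3}$$
*Then $F$ is stabilizing, and $\Phi_F(s)z=\Psi(s)z$ for all $z\in\mathcal Z_E$ and $s\in\mathbb C_0$.*

*Proof.* Fix $s\in\mathbb C_0$ and $\mu\in\rho(E,A)$. The range of $L(s)$ contains $\mathcal Z_E$. Also $L(s)(x,0)=(\mu E-A)x+(s-\mu)Ex$. Hence $L(s)$ is onto $\mathcal Z$.

By Lemma 3.2 and (3.3), $u-Fx$ vanishes on $\operatorname{ran}\Psi(s)$. By (3.2), it therefore maps $\ker L(s)$ onto $\mathcal U$. On this kernel,
$$\|w\|\le\delta^{-1/2}\|\Sigma\|\,\|u-Fx\| .$$
Thus (2.6) is uniquely solvable. The constant is independent of $s$, so (2.7) gives (R2). Finally, $\Psi(s)z$ solves (2.6) with $(f,v)=(z,0)$. It therefore equals $\Phi_F(s)z$, and (R1) follows. ∎

**Theorem 3.4.** *Under the hypotheses of this section, the optimal control is generated, for every initial condition, by one stabilizing feedback $F\in\mathcal L(\mathcal D,\mathcal U)$. This feedback satisfies the hypotheses of Lemma 3.3.*

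*Proof.* For $\mu\in\mathbb C_0$, let $H\in\mathcal L(\mathcal Z,\mathcal U)$ be the $\mathcal U$-component of $\Psi(\mu)$ on $\mathcal Z_E$, and zero on $\mathcal Z_E^\perp$. By (2.3), $\|H\|\le\|\Psi\|(2\operatorname{Re}\mu)^{-1/2}$. Assumption 2 allows us to choose $\mu\in\rho(E,A)\cap\mathbb C_0$ with $\|HB\|<1$. Define
$$F=(I+HB)^{-1}H(\mu E-A).$$
Then
$$(I+HB)(u-Fx)=u-HL(\mu)w. \tag{3.4}$$

The kernel of $L(\mu)$ consists of the vectors $\kappa v=((\mu E-A)^{-1}Bv,v)$ with $v\in\mathcal U$. By (3.4), $u-Fx$ maps this kernel onto $\mathcal U$. By Lemma 3.2, the bounded form $v\mapsto\ell(\kappa v)$ is coercive. It therefore equals $\|\Omega v\|^2$ for an invertible $\Omega$.

For $w\in\mathcal V$, relation (3.2) gives
$$w=\Psi(\mu)L(\mu)w+\kappa\big(u-HL(\mu)w\big).$$
The first term is a null vector of the nonnegative form $\ell$, so it is $\ell$-orthogonal to $\mathcal V$. Hence (3.3) holds with $\Sigma=\Omega(I+HB)$, and Lemma 3.3 applies. ∎

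## 4. Derivation of the algebraic Riccati equation

In this section $R$ is coercive. A *solution of the Riccati equation* is an operator $\Pi\in\mathcal L(\mathcal D,\mathcal Z)$, together with a self-adjoint $P\in\mathcal L(\mathcal Z)$, such that for all $x,y\in\mathcal D$,
$$\begin{gathered}\langle Ax,\Pi y\rangle+\langle\Pi x,Ay\rangle-\langle B^*\Pi x,R^{-1}B^*\Pi y\rangle+\langle x,Qy\rangle=0,\\ E^*\Pi x=E^*PEx .\end{gathered} \tag{4.1}$$
This is the weak form of (1.1). The solution is *stabilizing* if the feedback $-R^{-1}B^*\Pi$ is stabilizing.

The second equation says that $\Pi=PE+\Pi_0$ with $E^*\Pi_0=0$. The feedback thus has the same shape as the one in [1]. Here, however, $\Pi_0$ must solve a quadratic equation, and no invertible algebraic block of $A$ is available. The following lemma solves that equation. In it, $b$ need not be injective, surjective or of closed range.

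**Lemma 4.1.** *Let $\mathcal Y$ be a Hilbert space. Let $a\in\mathcal L(\mathcal D,\mathcal Y)$, $b\in\mathcal L(\mathcal U,\mathcal Y)$ and $\Gamma\in\mathcal L(\mathcal Y,\mathcal D)$, with $a\Gamma=-I$. Let $p$ be a bounded Hermitian form on $\mathcal D$, and put $\mathcal V'=\{(x,v):ax+bv=0\}$. Suppose that $K\in\mathcal L(\mathcal V',\mathcal U)$ satisfies*
$$p(x)+\|v\|^2=\|K(x,v)\|^2\quad\text{on }\mathcal V',$$
*and that $K_2:v\mapsto K(\Gamma bv,v)$ is invertible. Then there are $Y\in\mathcal L(\mathcal D,\mathcal Y)$ and a unitary $\Theta\in\mathcal L(\mathcal U)$ such that*
$$p(x)+2\operatorname{Re}\langle Yx,ax\rangle=\|b^*Yx\|^2,\qquad x\in\mathcal D, \tag{4.2}$$
$$v+b^*Yx=\Theta K(x,v),\qquad (x,v)\in\mathcal V'. \tag{4.3}$$

*Proof.* Write $x=x_1+\Gamma\zeta$, where $\zeta=-ax$ and $x_1\in\ker a$. In these coordinates
$$p(x)=\langle x_1,p_{11}x_1\rangle+2\operatorname{Re}\langle\zeta,p_{21}x_1\rangle+\langle\zeta,p_{22}\zeta\rangle,$$
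with bounded coefficients and with $p_{11},p_{22}$ self-adjoint. The space $\mathcal V'$ is given by $\zeta=bv$, with $x_1$ and $v$ arbitrary. On it, $K(x,v)=K_1x_1+K_2v$ for a bounded $K_1$. Comparing coefficients,
$$p_{11}=K_1^*K_1,\qquad b^*p_{21}=K_2^*K_1,\qquad I+b^*p_{22}b=K_2^*K_2 .$$

Let $M=(K_2^*K_2)^{1/2}$ and $\Theta=M^{-1}K_2^*$. Since $K_2$ is invertible, $\Theta$ is unitary, and $\Theta K_2=M$. Define $Yx=Y_1x_1+Y_2\zeta$ by
$$Y_2=\tfrac12\big(p_{22}-p_{22}b(I+M)^{-2}b^*p_{22}\big),\qquad Y_1=p_{21}-Y_2bM^{-1}b^*p_{21}.$$
The operator $Y_2$ is self-adjoint. Using $b^*p_{22}b=M^2-I$, we obtain in turn
$$b^*Y_2=(I+M)^{-1}b^*p_{22},\qquad b^*Y_2b=M-I,\qquad b^*Y_1=M^{-1}b^*p_{21}=\Theta K_1 .$$
It follows that
$$p_{11}=Y_1^*bb^*Y_1,\qquad p_{21}-Y_1=Y_2bb^*Y_1,\qquad p_{22}-2Y_2=Y_2bb^*Y_2 .$$
These are the three blocks of (4.2). On $\mathcal V'$ we have $v+b^*Yx=\Theta K_1x_1+Mv=\Theta K(x,v)$, which is (4.3). ∎

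We can now prove the main result of this section.

**Theorem 4.2.** *Let Assumptions 1 and 2 hold, let $Q$ be self-adjoint, and let $R$ be coercive.*

1. *Equation (4.1) has a stabilizing solution if and only if the finite cost condition on $(0,\infty)$ and Popov's condition (2.5) both hold.*
2. *In that case a stabilizing solution can be chosen so that the minimum cost is $\langle Ex_i,PEx_i\rangle$ for all $x_i\in\mathcal X$.*
3. *For every stabilizing solution and every $x_i\in\mathcal X$, the feedback*
$$u=-R^{-1}B^*\Pi x$$
*produces the unique minimizer of (2.4).*

*Proof.* Replacing $u$ by $R^{1/2}u$ and $B$ by $BR^{-1/2}$, we may assume $R=I$.

**Sufficiency in part 1, and part 2.** Take $P$, $F$, $\Sigma$ and $\mu$ from Section 3. Let $\pi$ be the orthogonal projection onto $\mathcal Y=\mathcal Z_E^\perp=\ker E^*$. Put
$$b=\pi B\in\mathcal L(\mathcal U,\mathcal Y),\qquad \Gamma_0=(\mu E-A_F)^{-1}|_{\mathcal Y}\in\mathcal L(\mathcal Y,\mathcal D).$$
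Then $b^*=B^*|_{\mathcal Y}$ and $\pi A_F\Gamma_0=-I$.

We first correct $PE$ so that Lemma 4.1 becomes applicable. For $\varepsilon>0$, set
$$\Pi_\varepsilon=PE-(\varepsilon I+bb^*)^{-1}b\,(B^*PE+F),\qquad C=B^*\Pi_\varepsilon+F .$$
Then
$$bC=\varepsilon(\varepsilon I+bb^*)^{-1}b\,(B^*PE+F),\qquad \|\varepsilon(\varepsilon I+bb^*)^{-1}b\|\le\tfrac12\sqrt\varepsilon .$$
Fix $\varepsilon$ so small that $\|bC\Gamma_0\|<1$. Then $I+bC\Gamma_0$ is invertible on $\mathcal Y$, and hence $I+C\Gamma_0b$ is invertible on $\mathcal U$. Define
$$a=\pi A-bB^*\Pi_\varepsilon=\pi A_F-bC,\qquad \Gamma=\Gamma_0(I+bC\Gamma_0)^{-1},$$
so that $a\Gamma=-I$.

Introduce the variable $v=u+B^*\Pi_\varepsilon x$. Then $\pi(Ax+Bu)=ax+bv$, so $\mathcal V$ becomes $\mathcal V'$. Also $u-Fx=v-Cx$. Put
$$p(x)=\langle x,Qx\rangle+2\operatorname{Re}\langle\Pi_\varepsilon x,Ax\rangle-\|B^*\Pi_\varepsilon x\|^2 .$$
The operator $\Pi_\varepsilon-PE$ maps into $\mathcal Y$, while $Ax+Bu\perp\mathcal Y$ on $\mathcal V$. Therefore, on $\mathcal V$,
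$$p(x)+\|v\|^2=q(w)+2\operatorname{Re}\langle\Pi_\varepsilon x,Ax+Bu\rangle=\ell(w)=\|\Sigma(v-Cx)\|^2 .$$
With $K(x,v)=\Sigma(v-Cx)$ we have
$$K_2=\Sigma(I-C\Gamma b)=\Sigma(I+C\Gamma_0b)^{-1},$$
which is invertible.

Let $Y$ and $\Theta$ be given by Lemma 4.1, and put $\Pi=\Pi_\varepsilon+Y$. Then $E^*\Pi=E^*PE$ on $\mathcal D$, and $B^*\Pi=B^*\Pi_\varepsilon+b^*Y$. By (4.2), for all $x\in\mathcal D$,
$$\langle x,Qx\rangle+2\operatorname{Re}\langle\Pi x,Ax\rangle-\|B^*\Pi x\|^2=p(x)+2\operatorname{Re}\langle Yx,ax\rangle-\|b^*Yx\|^2=0 .$$
Polarization gives (4.1). By (4.3),
$$u+B^*\Pi x=\Theta\Sigma(u-Fx),\qquad w\in\mathcal V.$$
So $-B^*\Pi$ satisfies the hypotheses of Lemma 3.3 and is stabilizing. Since $P$ is the operator of Proposition 3.1, part 2 also follows.

**Necessity in part 1.** Now let $(\Pi,P)$ be any solution of (4.1), and write $F=-B^*\Pi$. Completing the square and using $\Pi x-PEx\perp\mathcal Z_E$ gives
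$$q(w)+2\operatorname{Re}\langle PEx,Ax+Bu\rangle=\|u-Fx\|^2,\qquad w\in\mathcal V. \tag{4.4}$$
Suppose that $F$ is stabilizing. The finite cost condition follows from (R1).

Let $L(i\tau)w=0$ and $v=u-Fx$. Then (4.4) reads $q(w)=\|v\|^2$. For $\sigma>0$ we have $L(\sigma+i\tau)w=\sigma Ex$, so (2.7) gives
$$w=\sigma\Phi_F(\sigma+i\tau)Ex+\Phi_F(\sigma+i\tau)Bv+(0,v).$$
By (2.8), the first term tends to zero as $\sigma\to0$. By (R2), it follows that $\|w\|\le c\|v\|$ with $c$ independent of $\tau$. This proves (2.5).

**Part 3.** Let $f=(x,u)=\Phi_F(\cdot)z\in\mathcal S_0(z)$, and let $h=(y,u')\in\mathcal S_0(0)$. For almost every $\tau$, the boundary values satisfy
$$u=Fx,\qquad Ax+Bu=i\tau Ex-z,\qquad Ay+Bu'=i\tau Ey .$$
Substituting these in the polarized form of (4.4) gives
$$q\big(f(i\tau),h(i\tau)\big)=\langle z,PEy(i\tau)\rangle .$$
The left side is integrable, and the right side is the boundary value of a scalar $H^2_0$ function. Its inverse Fourier transform is therefore continuous and vanishes for negative times. It thus vanishes at zero, which means that the integral over $\tau$ is zero.

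Hence $J(f+h)=J(f)+J(h)$. By (3.1), $f$ is the unique minimizer. ∎

For coercive weights, it is enough to check the closed loop at a single point.

**Theorem 4.3.** *Let Assumptions 1 and 2 hold, and let $Q$ and $R$ be coercive. Let $(\Pi,P)$ solve (4.1) with $P\ge0$, and put $F=-R^{-1}B^*\Pi$. If $\nu E-A_F$ is surjective for one $\nu\in\mathbb C_0$, then the solution is stabilizing.*

*When $\dim\mathcal U<\infty$, the surjectivity is automatic. In that case the finite cost condition on $(0,\infty)$ holds if and only if (4.1) has a solution with $P\ge0$.*

*Proof.* Again take $R=I$. If $L(s)w=z\in\mathcal Z_E$ and $\sigma=\operatorname{Re}s>0$, then (4.4) becomes
$$q(w)+2\sigma\langle Ex,PEx\rangle=2\operatorname{Re}\langle z,PEx\rangle+\|u-Fx\|^2 . \tag{4.5}$$
When $u=Fx$, the Cauchy–Schwarz inequality for $P$ gives
$$q(w)\le2\operatorname{Re}\langle z,PEx\rangle,\qquad |\langle z,PEx\rangle|\le\sigma^{-1}\langle z,Pz\rangle . \tag{4.6}$$
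Thus $sE-A_F$ is injective on $\mathbb C_0$. Wherever it is bijective, $\|(sE-A_F)^{-1}E\|\le c\sigma^{-1/2}$. By a Neumann series, bijectivity at $s_0$ implies bijectivity for $|s-s_0|<c^{-1}(\operatorname{Re}s_0)^{1/2}$. Starting from $\nu$, we obtain it on all of $\mathbb C_0$.

Taking $z=0$ in (4.5) proves (R2). For (R1), let
$$\eta(s)=\operatorname{Re}\langle z,PE(sE-A_F)^{-1}z\rangle .$$
By (4.6), this harmonic function is nonnegative, and it is bounded on each half-plane $\operatorname{Re}s\ge\sigma>0$. Poisson's formula gives, for $r>0$,
$$\frac1\pi\int_{\mathbb R}\frac{r^2}{r^2+\tau^2}\,\eta(\sigma+i\tau)\,d\tau=r\,\eta(\sigma+r)\le\langle z,Pz\rangle .$$
Letting $r\to\infty$ and using (4.6),
$$\frac1{2\pi}\int_{\mathbb R}q\big(\Phi_F(\sigma+i\tau)z\big)\,d\tau\le\langle z,Pz\rangle\qquad\text{for all }\sigma>0 .$$
Since $q$ is coercive, (R1) holds.

If $\dim\mathcal U<\infty$, take $\nu\in\rho(E,A)\cap\mathbb C_0$. Then $\nu E-A_F$ is an injective finite-rank perturbation of an isomorphism from $\mathcal D$ to $\mathcal Z$, so it is surjective. The last assertion now follows from Theorem 4.2, whose proof yields $P\ge0$ when $q\ge0$. ∎

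## 5. Index reduction by feedback

We first pass from a finite horizon to an infinite one. The next lemma needs neither Assumption 1 nor Assumption 2.

**Lemma 5.1.** *If the finite cost condition holds on some bounded interval $(0,t_f)$, then there is $\omega>0$ such that $\mathcal S_\omega(Ex_i)\ne\emptyset$ for all $x_i\in\mathcal X$.*

*Proof.* The pairs $(x_i,w)\in\mathcal X\times L^2(0,t_f)$ that satisfy (2.2) form a closed subspace. Its projection to $\mathcal X$ is onto. We can therefore select a solution $w=(x,u)$ that depends linearly and boundedly on $x_i$. With $\chi(t)=1-t/t_f$, define
$$W(s)x_i=\int_0^{t_f}e^{-st}\chi(t)w(t)\,dt,\qquad T(s)x_i=\int_0^{t_f}e^{-st}\chi'(t)x(t)\,dt .$$
Multiply (2.2) by $-\frac{d}{dt}(e^{-st}\chi(t))$ and integrate over $(0,t_f)$. Closedness of $A$ and integration by parts give
$$L(s)W(s)=E\,(I+T(s)).$$

Both $W(\cdot)x_i$ and $T(\cdot)x_i$ belong to $H_0^2$, and $\|W(s)\|+\|T(s)\|\le c(\operatorname{Re}s)^{-1/2}$. Choose $\omega>0$ so that $\|T(s)\|\le\frac12$ on $\mathbb C_\omega$. Then
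$$W(I+T)^{-1}x_i=Wx_i-W(I+T)^{-1}\,Tx_i$$
belongs to $H^2_\omega$, and hence to $\mathcal S_\omega(Ex_i)$. ∎

**Theorem 5.2.** *Under Assumptions 1 and 2, the following are equivalent.*

1. *The finite cost condition holds on some bounded interval.*
2. *The finite cost condition holds on every bounded interval.*
3. *There is a regularizing feedback $F\in\mathcal L(\mathcal D,\mathcal U)$.*
4. *For some $\omega\ge0$, equation (4.1) with $Q=I$, $R=I$ and $A-\omega E$ in place of $A$ has a stabilizing solution.*

*Proof.* Suppose statement 1 holds. By Lemma 5.1, the system with $A-\omega E$ in place of $A$ satisfies the finite cost condition on $(0,\infty)$ for some $\omega$. It also satisfies Assumptions 1 and 2, so Theorem 4.2 gives statement 4.

A stabilizing feedback for $A-\omega E$ is regularizing for $A$, so 4 implies 3. By (R1) and Lemma 2.1, statement 3 implies 2. Finally, 2 implies 1. ∎

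To obtain bounded feedbacks, we replace Assumptions 1 and 2 by a Weierstraß splitting.

**Assumption 3.** There are decompositions $\mathcal X=\mathcal X_1\dotplus\mathcal X_0$ and $\mathcal Z=\mathcal Z_1\dotplus\mathcal Z_0$ into closed subspaces such that:

- $E=\operatorname{diag}(E_1,E_0)$ and $A=\operatorname{diag}(A_1,A_0)$, with $D(A)=D(A_1)\dotplus D(A_0)$;
- $E_1$ and $A_0$ have bounded inverses, and $E_1^{-1}A_1$ generates a $C_0$-semigroup;
- $N=A_0^{-1}E_0$ is nilpotent.

The case $N=0$ is the class of radiality index 0 studied in [1]. Write $B=(B_1,B_0)$ and $\tilde B_0=A_0^{-1}B_0$. In the next theorem, *finite cost* refers to some bounded interval.

**Theorem 5.3.** *Let Assumption 3 hold.*

1. *If $N^2=0$, the following are equivalent:*
   - *finite cost;*
   - *$\operatorname{ran}N\subset\operatorname{ran}\,(N\tilde B_0\tilde B_0^*N^*)^{1/4}$;*
   - *there is a regularizing feedback $F\in\mathcal L(\mathcal X,\mathcal U)$.*
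2. *If $\operatorname{ran}N$ is closed, the following are equivalent:*
   - *finite cost;*
   - *$\operatorname{ran}N+\ker N+\operatorname{ran}\tilde B_0=\mathcal X_0$;*
   - *there is $F\in\mathcal L(\mathcal X,\mathcal U)$ such that $(E,A_F)$ satisfies Assumption 3 with nilpotent part zero.*
3. *If $\dim\mathcal U<\infty$, finite cost implies that $N$ has finite rank, so that part 2 applies.*

*Proof.* The equation on $\mathcal X_1$ is solvable for every square integrable input. Hence finite cost for (2.1) is equivalent to finite cost for
$$\frac{d}{dt}Nx=x+\tilde B_0u\quad\text{on }\mathcal X_0. \tag{5.1}$$
If $F_0\in\mathcal L(\mathcal X_0,\mathcal U)$ is regularizing for (5.1), then $F(x_1+x_0)=F_0x_0$ is regularizing for (2.1). Indeed, for large $\operatorname{Re}s$, the unique solution of $(sE-A_F)x=f$ is
$$x_0=(sN-I-\tilde B_0F_0)^{-1}A_0^{-1}f_0,\qquad x_1=(sE_1-A_1)^{-1}(f_1+B_1F_0x_0).$$
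Here $x_0\in D(A_0)$ because $N$ and $\tilde B_0$ map into $D(A_0)$. Properties (R1) and (R2) follow from these formulas. Conversely, any regularizing feedback gives finite cost.

**Part 1.** Let $C=N\tilde B_0=V|C|$ be the polar decomposition. Choose $\varepsilon>0$ with $\varepsilon\|\tilde B_0\|<1$, and put
$$F_0=\varepsilon(I-\varepsilon V^*\tilde B_0)^{-1}V^*.$$
Since $(sN-I)^{-1}=-(I+sN)$, equations (2.6) for system (5.1) are equivalent to
$$\begin{aligned}x&=-(I+sN)f-\tilde B_0u-sCu,\\ (I+\varepsilon s|C|)u&=(I-\varepsilon V^*\tilde B_0)v-\varepsilon V^*(I+sN)f .\end{aligned}$$
For $s\in\mathbb C_0$, both $(I+\varepsilon s|C|)^{-1}$ and $\varepsilon s|C|(I+\varepsilon s|C|)^{-1}$ are contractions. So the equations are uniquely solvable, and (R2) holds.

For $v=0$ and $f=z\in\operatorname{ran}N$, the solution is
$$u=\varepsilon V^*y,\qquad x=y-\tilde B_0u,\qquad\text{where } y=-(I+\varepsilon s|C^*|)^{-1}z .$$
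For $\lambda\ge0$ and $\sigma>0$,
$$\frac1{2\pi}\int_{\mathbb R}\frac{d\tau}{|1+\varepsilon(\sigma+i\tau)\lambda|^2}=\frac1{2\varepsilon\lambda(1+\varepsilon\sigma\lambda)},$$
with the value $\infty$ at $\lambda=0$. By the spectral theorem, for any $\omega\ge0$, we have $\Phi_{F_0}(\cdot)z\in H^2_\omega$ if and only if $z\in\operatorname{ran}|C^*|^{1/2}$. So the range condition holds exactly when $F_0$ is regularizing.

It remains to derive (R1) from finite cost. For $z\in\operatorname{ran}N$, Lemma 5.1 gives $w=(x,u)\in\mathcal S_\omega(z)$. Since $F_0$ is bounded, $v=u-F_0x\in H^2_\omega$. By (2.7) and (R2),
$$\Phi_{F_0}z=w-\Phi_{F_0}\tilde B_0v-(0,v)\in H^2_\omega .$$

**Part 2.** Assume finite cost. Theorem 5.2 applies to (5.1), whose operators are all bounded. It gives a regularizing $F_0\in\mathcal L(\mathcal X_0,\mathcal U)$. Put
$$G=I+\tilde B_0F_0,\qquad \mathcal M=\{y\in\mathcal X_0:Gy\in\operatorname{ran}N\}.$$
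The subspace $\mathcal M$ is closed and is contained in $D(A_0)$.

For large real $s$, the operator $(sN-G)^{-1}$ maps $\operatorname{ran}N$ bijectively onto $\mathcal M$. By (2.8), the norm of this restriction tends to zero as $s\to\infty$. Hence $sN(sN-G)^{-1}=I+G(sN-G)^{-1}$ is invertible on $\operatorname{ran}N$ for large $s$. Thus $N:\mathcal M\to\operatorname{ran}N$ is an isomorphism, and $\mathcal X_0=\mathcal M\dotplus\ker N$. Since $sN-G$ is onto, it follows that
$$(x,y)\mapsto Gx+Ny\quad\text{is an isomorphism from }\ker N\times\mathcal M\text{ onto }\mathcal X_0. \tag{5.2}$$
In particular, $\operatorname{ran}N+\ker N+\operatorname{ran}\tilde B_0=\mathcal X_0$.

Extend $F_0$ to $F$ as above, and define
$$\mathcal X_1'=\mathcal X_1\dotplus\mathcal M,\quad \mathcal X_0'=\ker N,\quad \mathcal Z_1'=\operatorname{ran}E,\quad \mathcal Z_0'=A_F(D(A)\cap\ker N).$$
The domain $D(A)$ splits accordingly, because $\mathcal M\subset D(A_0)$. The operator $E$ vanishes on $\mathcal X_0'$. It is an isomorphism from $\mathcal X_1'$ onto $\mathcal Z_1'$, since $N=A_0^{-1}E_0$ is bounded below on $\mathcal M$. The operator $A_F$ maps $D(A)\cap\mathcal X_1'$ into $\mathcal Z_1'$, and there
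$$(E|_{\mathcal X_1'})^{-1}A_F=\begin{bmatrix}E_1^{-1}A_1&E_1^{-1}B_1F_0\\0&(N|_{\mathcal M})^{-1}G\end{bmatrix}.$$
This is a bounded perturbation of a semigroup generator.

Given $f\in\mathcal Z$, use (5.2) to write $A_0^{-1}f_0=Gx+Ny$. Then $x$ is the unique element of $D(A)\cap\ker N$ with $f-A_Fx\in\mathcal Z_1'$. Both $x$ and $A_Fx=B_1F_0x+f_0-E_0y$ depend boundedly on $f$. Hence $f\mapsto A_Fx$ is a bounded projection onto $\mathcal Z_0'$ along $\mathcal Z_1'$, and $A_F:D(A)\cap\mathcal X_0'\to\mathcal Z_0'$ has a bounded inverse. This verifies Assumption 3 with nilpotent part zero. Conversely, such a closed loop has a continuous solution for every $Ex_i$, which gives finite cost.

Finally, suppose that $\operatorname{ran}N+\ker N+\operatorname{ran}\tilde B_0=\mathcal X_0$. Then $(x,u)\mapsto Nx$ maps the closed subspace $\{(x,u):x+\tilde B_0u\in\operatorname{ran}N\}$ onto $\operatorname{ran}N$. Let $z\mapsto(S_1z,S_2z)$ be a bounded right inverse. Solve $\dot z=(S_1+\tilde B_0S_2)z$ in $\operatorname{ran}N$, with any initial value. Then $(S_1z,S_2z)$ solves (5.1), so finite cost holds.

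**Part 3.** Let $z\in\operatorname{ran}N$. Lemma 5.1, applied to (5.1), gives $(x,u)\in H^2_\omega$ with
$$x(s)=-\sum_{j\ge0} s^jN^j\big(z+\tilde B_0u(s)\big).$$
The space $\sum_j\operatorname{ran}N^j\tilde B_0$ is finite-dimensional. The component of $x(s)$ orthogonal to it is a polynomial in $H^2_\omega$, and hence is zero. Its constant term shows that $z$ belongs to this space. ∎

## 6. Examples

Each of the three systems below satisfies Assumptions 1 and 2 and the finite cost condition on $(0,\infty)$. The solutions exhibited have continuous $Ex$, so they are also solutions in the sense of [6].

**Example 6.1 (no finite resolvent index).** Consider
$$x_t(\xi,t)=x_\xi(\xi,t),\quad 0<\xi<1,\qquad 0=x(0,t)-u(t).$$
The constraint is imposed at the outflow boundary. Take $\mathcal X=L^2(0,1)$, $\mathcal Z=\mathcal X\times\mathbb C$ and $D(A)=H^1(0,1)$, with
$$Ex=(x,0),\qquad Ax=(x',x(0)),\qquad Bu=(0,-u).$$
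Here $\rho(E,A)=\mathbb C$, but the resolvent grows exponentially as $s\to+\infty$. Let $Q=I$, $R=1$, and
$$\Pi x=\big((1+\xi)x,\ x(0)+\sqrt2\,x(1)\big),\qquad P=\operatorname{diag}(1+\xi,0).$$
Integration by parts gives
$$2\operatorname{Re}\langle\Pi x,Ax\rangle+\|x\|^2=|x(0)+\sqrt2\,x(1)|^2=|B^*\Pi x|^2 .$$
By Theorems 4.3 and 4.2, the feedback $u=x(0)+\sqrt2\,x(1)$ is stabilizing and optimal. The closed loop is the transport equation with the inflow condition $x(1,t)=0$.

No bounded feedback is regularizing. Indeed, the vectors $(e^{s\xi},1)/\|e^{s\xi}\|\in\ker L(s)$ have norm at least one and tend weakly to zero as $s\to+\infty$. For bounded $F$ we then have $u-Fx\to0$, which contradicts (2.7) and (R2). So, without Assumption 3, an unbounded feedback may be needed even for a single input.

In the next two examples, $\Lambda=-d^2/d\xi^2$ on $L^2(0,\pi)$ with Dirichlet conditions. Its eigenvalues are $\lambda_n=n^2$, with orthonormal eigenvectors $e_n$. The input and all components of $\mathcal X=\mathcal Z$ lie in $L^2(0,\pi)$, and $A$ has its natural domain. Assumption 3 holds with $\mathcal X_1=\{0\}$.

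**Example 6.2 (index one in the sense of [6] can be unattainable).** Consider
$$\dot x_1=\Lambda x_2,\qquad 0=\Lambda x_1-u .$$
Here $N(x_1,x_2)=(0,\Lambda^{-1}x_1)$, so $N^2=0$. For each $z$, the functions $x_1=e^{-t\Lambda^2}z$ and $u=-x_2=\Lambda x_1$ form a square integrable solution.

Index one in [6] requires $\|(sE-A_F)^{-1}E\|\le c/s$ for large real $s$, and so does radiality of index 0. Suppose this estimate holds for some $F$ that is bounded or regularizing. In either case, using (2.8) in the second, we have $\|F(sE-A_F)^{-1}E\|\le c's^{-1/2}$.

Let $x=(sE-A_F)^{-1}(e_n,0)$ and $u=Fx$. Then $sx_1-\Lambda x_2=e_n$ and $\Lambda x_1=u$. Taking the inner product with $e_n$,
$$1\le s\lambda_n^{-1}\|u\|+\lambda_n\|x_2\|\le c's^{1/2}\lambda_n^{-1}+c\,\lambda_ns^{-1}.$$
With $s=\lambda_n^{3/2}$ and $n\to\infty$, this is a contradiction.

**Example 6.3 (no bounded feedback for nilpotency degree 3).** Consider
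$$\dot x_1=\Lambda^2x_2,\qquad \dot x_2=\Lambda x_3,\qquad 0=\Lambda x_1-u .$$
Here $Nx=(0,\Lambda^{-2}x_1,\Lambda^{-1}x_2)$, so $N^3=0$. The choice $x_3=-\Lambda(x_1+2x_2)$ and $u=\Lambda x_1$ gives
$$\frac{d}{dt}\begin{bmatrix}x_1\\x_2\end{bmatrix}=\Lambda^2\begin{bmatrix}0&I\\-I&-2I\end{bmatrix}\begin{bmatrix}x_1\\x_2\end{bmatrix}.$$
The $n$th mode of $(x_1,x_2)$ is bounded by $ce^{-\lambda_n^2t/2}$ times its initial norm. So $\Lambda x_1$ and $\Lambda x_2$ are square integrable, and the finite cost condition holds.

Suppose that a bounded $F=[F_1\ F_2\ F_3]$ is regularizing on $\mathbb C_\omega$. On $\ker L(s)$, the input $u$ is arbitrary and
$$x=(\Lambda^{-1}u,\ s\Lambda^{-3}u,\ s^2\Lambda^{-4}u).$$
There $u-Fx=T(s)u$, where
$$T(s)=G-sF_2\Lambda^{-3}-s^2F_3\Lambda^{-4},\qquad G=I-F_1\Lambda^{-1}.$$
Put $\|u\|_s=\|(I+|s|^2\Lambda^{-4})u\|$. By (2.7) and (R2), $T(s)$ is invertible and $\|u\|_s\le c\|T(s)u\|$ on $\mathbb C_\omega$.

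The middle term of $T(s)$ is negligible in this norm, because
$$|s|\lambda^{-3}=|s|^{-1/2}(|s|^2\lambda^{-4})^{3/4}\le|s|^{-1/2}(1+|s|^2\lambda^{-4}).$$
For $\zeta\in\mathbb C$, choose $\sqrt\zeta$ with nonnegative real part. Put $s=\sqrt\zeta+\omega+1$ and $T_0(\zeta)=G-\zeta F_3\Lambda^{-4}$. Then
$$\|(T(s)-T_0(\zeta))u\|\le\big(\|F_2\|\,|s|^{-1/2}+\|F_3\|\,|1-\zeta/s^2|\big)\|u\|_s ,$$
and the factor in parentheses tends to zero as $|\zeta|\to\infty$. So for all large $|\zeta|$, the operator $T_0(\zeta)$ is invertible and $\|T_0(\zeta)^{-1}v\|_s\le2c\|v\|$.

Thus $T_0(\zeta)^{-1}$ is holomorphic and bounded in a full neighbourhood of infinity, and it has a norm limit there. Since $\|\Lambda^{-4}T_0(\zeta)^{-1}\|\le2c|s|^{-2}$ and $\Lambda^{-4}$ is injective, this limit is zero. The compact operators
$$-\zeta F_3\Lambda^{-4}T_0(\zeta)^{-1}=I-GT_0(\zeta)^{-1}$$
therefore converge in norm to the identity of $L^2(0,\pi)$, which is impossible.

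Hence the restriction $N^2=0$ in Theorem 5.3(1) is sharp. The example also shows that Assumption 1 cannot be dropped from Theorem 5.2. Written in the form (5.1), the system has finite cost and satisfies Assumption 2. But every $A$-bounded feedback is then bounded, so none is regularizing.

## 7. Conclusions

Under Assumptions 1 and 2, a PDAE has finite cost for all initial conditions on a finite horizon exactly when an $A$-bounded state feedback reduces it to index at most one in the $L^2$ sense. If the cost is finite on the infinite horizon, Popov's condition holds and $R$ is coercive, then one Riccati equation in the original operators yields a feedback that is regularizing, stabilizing and optimal. For PDAEs with a Weierstraß splitting, 2 is the largest degree of nilpotency for which finite cost always provides a bounded regularizing feedback.

The results do not cover systems in which some initial conditions cannot be made consistent by any control, and output feedback has not been considered. We have also not derived a differential counterpart of (4.1) for the finite-horizon optimal control. The approximation of $\Pi$, which can be unbounded on $\mathcal X$, remains to be studied.
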